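# The Worst-Case Regret Constant of Combinatorial Bandits Is the Same for Every Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial bandits with independent Bernoulli rewards and semi-bandit feedback, where an arm consists of $m$ out of $d$ basic actions. The problem-specific regret lower bound is $c(\theta)\log T$. The constant $c(\theta)$ is the value of a semi-infinite linear program, and its scaling was known only for special action sets. We prove that for *every* action set that uses all $d$ basic actions, and for every choice of the optimal arm, the supremum of $\Delta_{\min}(\theta)c(\theta)$ is exactly $(d-m)/2$. The worst case therefore does not depend on the combinatorial structure. We show that $(d-m)/2$ is also the exact minimax constant in regret bounds of the form $\log(T)/\Delta_{\min}$. The lower bound has a finite-time version with gaps that are polynomial in $1/m$. We obtain corresponding identities near every tie between arms, and for Gaussian rewards.

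## 1 Introduction

In a multi-armed bandit problem, a decision maker repeatedly chooses among arms with unknown mean rewards. Her regret is the reward lost relative to always choosing the best arm. For $d$ unrelated Bernoulli arms, the theory of Lai and Robbins [2] gives the optimal regret explicitly. In the worst case it is $(d-1)\log(T)/(2\Delta_{\min})$ to first order, where $\Delta_{\min}$ is the gap between the two best arms.

In a combinatorial bandit, the arms form a family $\mathcal M$ of $m$-element subsets of $d$ basic actions. Examples are the paths, matchings or cuts of a graph. Playing an arm reveals the rewards of its basic actions and earns their sum. Combes, Talebi, Proutiere and Lelarge [1] derived the analogue $c(\theta)$ of the Lai–Robbins constant for independent rewards, and raised the question of how it scales with $d$ and $m$. They bounded it from below using collections of arms that are disjoint outside the optimal arm. This suggested the order $(d-m)/\Delta_{\min}$ for many families. They also observed that for routing in a grid, such collections are much too small.

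It is natural to expect the answer to depend on $\mathcal M$. Overlapping arms share information, and one arm may explore many basic actions at little cost. Linear relations between arms also restrict which gaps can occur together. We show that none of these effects changes the worst case, even by a constant factor: every action set has the worst-case constant of a classical bandit with $d-m+1$ arms.

## 2 Contribution and Related Work

### 2.1 Bernoulli rewards

**Contribution.** (a) For every action set and every optimal arm, $\sup_\theta\Delta_{\min}(\theta)c(\theta)=(d-m)/2$ (Theorem 1). The main step is a theorem on arbitrary set families that produces the hard instance (Theorem 2). It also gives the exact worst-case blow-up of $c$ near any parameter at which arms are tied (Theorem 3).

(b) For each fixed $\varepsilon$, the lower bound holds up to a factor $1-O(\varepsilon)$ in finite time, with gaps as large as $(2m)^{-4/\varepsilon}$ (Theorem 4).

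(c) A matching upper bound holds uniformly in $\theta$ (Theorem 5). Hence $(d-m)/2$ is the exact minimax constant of each action set (Corollary 1).

**Related work.** The constant $c(\theta)$ comes from the framework of Graves and Lai [3]. It is explicit for $m$-sets [4] and matroids [5]. Other lower bounds [6, 7, 8] use action sets constructed for the purpose, such as disjoint paths. They do not show that a given action set is hard. Upper bounds were improved in [7, 9, 10], as shown in Table 1. For adversarial rewards with full information, Fan et al. [11] prove a lower bound for every action set that is tight up to a factor $\sqrt{\log d}$.

Independence is essential to our result. With dependent rewards, disjoint paths require regret of order $md\log(T)/\Delta_{\min}$ [6], while matroids allow $d\log(T)/\Delta_{\min}$ [12].

Our upper bounds use known ideas. The exploration plan is a weighted Kiefer–Wolfowitz design [13]. Experimental design was used for gap-dependent regret in [14, 15], and [15] bounds the analogue of $c(\theta)$ for linear bandits by $O(d/\Delta_{\min})$. Our algorithm first guesses the best arm and then tests the guess, as in [16, 17]. The main novelty is the lower bound for every action set.

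| Source | Type | Bound on $\Delta_{\min}R(T)/\log T$ | Action sets |
|---|---|---|---|
| ESCB [1] | upper | $O(d\sqrt m)$ | all |
| [7, 9] | upper | $O(d\log^2 m)$ | all |
| [10] | upper | $O(d\log m)$ | all |
| [1] | lower | $(d-m)/4$ | disjoint paths |
| Theorems 1 and 5 | lower and upper | $(d-m)/2$ | each one |

*Table 1: Leading terms for independent rewards under semi-bandit feedback.*

### 2.2 Gaussian rewards

**Contribution.** For Gaussian rewards the worst case is attained at every value of the gap (Theorem 6). We deduce results for arbitrary gap profiles and for arbitrary classes of contextual decision rules (Corollaries 2 and 3). We also give an iterative construction of hard instances (Proposition 1).

**Related work.** The Gaussian constant is the value of a convex program [16, 18]. Cuvelier, Combes and Gourdin [18] compute it for a given $\theta$ on several families of arms.

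We close with three examples for Bernoulli rewards.

**Example 1: routing in a grid.** For monotone paths in the $N\times N$ grid, $d=2N(N-1)$ and $m=2(N-1)$. The disjoint collections considered in [1] have size of order $N$. The exact constant is $(N-1)^2$.

**Example 2: cuts.** For balanced cuts of $\mathcal K_{2N}$, $d=N(2N-1)$ and $m=N^2$. Any two suboptimal cuts share an edge outside the optimal cut, so a disjoint collection has one member. The exact constant is $N(N-1)/2$.

**Example 3: Hamiltonian cycles.** In $\mathcal K_N$ with $N\ge4$, the constant is $N(N-3)/4$. No description of the travelling salesman polytope is needed.

## 3 Models and Objectives

We identify subsets of $[d]$ with binary vectors. The set $\mathcal M\subset\{0,1\}^d$ has at least two arms, each of size $m$. We assume that each basic action belongs to some arm, since unused actions can be deleted.

The rewards $X_i(n)$ are independent across actions $i$ and rounds $n$. Except in Section 5, they are Bernoulli with mean $\theta_i\in(0,1)$. In round $n$, a policy $\pi$ plays $M(n)\in\mathcal M$ and observes $(X_i(n))_{i\in M(n)}$. Its regret is
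$$
R^\pi_\theta(T)=T\max_{M\in\mathcal M}\theta^\top M-\mathbb E_\theta\sum_{n=1}^T\theta^\top M(n).
$$

Let $\Theta(M^\star)$ be the set of parameters whose unique optimal arm is $M^\star$, and let $\Theta=\bigcup_{M^\star}\Theta(M^\star)$. Given $M^\star$, put $E=[d]\setminus M^\star$ and $k=|E|=d-m$. For $w\in\mathbb R^d$, define
$$
\Delta_M(w)=w^\top(M^\star-M),\qquad \Delta_{\min}(w)=\min_{M\ne M^\star}\Delta_M(w),\qquad \delta_i(w)=\min_{M\ni i}\Delta_M(w)\quad(i\in E).
$$

A *plan* is a nonnegative vector $x=(x_M)_{M\neq M^\star}$. Its counts and its cost are
$$
t_i(x)=\sum_M x_MM_i\quad(i\in E),\qquad C_w(x)=\sum_Mx_M\Delta_M(w).
$$

For $\theta\in\Theta(M^\star)$, let $B(\theta)$ be the set of parameters $\lambda$ that agree with $\theta$ on $M^\star$ and make $M^\star$ suboptimal. Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence, and set
$$
c(\theta)=\inf\Big\{C_\theta(x):\ \sum_{i\in E}t_i(x)\,\mathrm{kl}(\theta_i,\lambda_i)\ge1\ \text{ for all }\lambda\in B(\theta)\Big\}.\tag{1}
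$$
By [1, Theorem 1], a policy whose regret is $o(T^\alpha)$ for every parameter and every $\alpha>0$ satisfies $\liminf_T R^\pi_\theta(T)/\log T\ge c(\theta)$.

Our objective is to find the largest possible value of $\Delta_{\min}(\theta)c(\theta)$ for a given $\mathcal M$, and the growth of the minimax quantity
$$
\mathcal R(\mathcal M,T)=\inf_\pi\sup_{\theta\in\Theta}\Delta_{\min}(\theta)R_\theta^\pi(T).
$$

## 4 Bernoulli Combinatorial Bandits under Semi-bandit Feedback

### 4.1 Regret Lower Bound

**Theorem 1.** *For every $\mathcal M$ and every $M^\star\in\mathcal M$,*
$$
\sup_{\theta\in\Theta(M^\star)}\Delta_{\min}(\theta)\,c(\theta)=\frac{d-m}{2}.
$$
*Moreover, $c(\theta)\le\sum_{i\in E}1/(2\delta_i(\theta))$ for every $\theta\in\Theta(M^\star)$.*

A hard instance has to meet two competing requirements. The second-best arms should cover all of $E$, and no other arm should explore $E$ more cheaply than they do. There may be exponentially many arms and only $d$ parameters to choose. The next theorem shows that both requirements can always be met exactly.

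**Theorem 2.** *Let $\mathcal F\subset\mathcal M$ contain $M^\star$ and at least one other arm, and let $E_0=\bigcup_{M\in\mathcal F}M\setminus M^\star$. Fix weights $v_i>0$ for $i\in E_0$, with sum $V$.*

*There exist $w\in\mathbb R^d$ and a distribution $p$ on $\mathcal F\setminus\{M^\star\}$ with the following properties. The marginals $y_i=t_i(p)$ are positive on $E_0$. Every arm in the support of $p$ has $\Delta_M(w)=1$. Finally,*
$$
\Delta_M(w)\ \ge\ \max\Big\{1,\ \frac1V\sum_{i\in M\cap E_0}\frac{v_i}{y_i}\Big\}\qquad\text{for all }M\in\mathcal F\setminus\{M^\star\}.\tag{2}
$$

The second term in (2) measures how informative an arm is relative to $p$. Thus every arm costs at least as much as its information is worth.

To find $p$, we delete the vertex $M^\star$ from the polytope and consider the faces of the remaining polytope that are visible from $M^\star$. We maximize the geometric mean of the marginals over their union. This set is in general not convex, but every plan has the counts of a multiple of one of its points.

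Choosing the weights to be the variances gives a local version of Theorem 1.

**Theorem 3.** *Let $\theta^0\in(0,1)^d$ have a set $\mathcal F$ of at least two optimal arms. Let $M^\star\in\mathcal F$, and define $E_0$ as in Theorem 2. Then*
$$
\limsup_{\theta\to\theta^0,\ \theta\in\Theta(M^\star)}\Delta_{\min}(\theta)c(\theta)=2\sum_{i\in E_0}\theta_i^0(1-\theta_i^0).
$$
*There is a vector $w$ such that this value is the limit along every family $\theta=\theta^0+\Delta w+o(\Delta)$ with $\Delta\downarrow0$.*

**A Finite-Time Lower Bound.** Faces of 0/1 polytopes can have exponentially large coefficients. Theorem 2 therefore leaves open whether hard Bernoulli instances need exponentially small gaps. At any fixed accuracy, they do not.

**Theorem 4.** *Fix $\mathcal M$, $M^\star\in\mathcal M$, $0<\varepsilon<1/8$ and $0<\Delta\le(2m)^{-4/\varepsilon}$. There is $\theta\in\Theta(M^\star)$ with $\Delta_{\min}(\theta)=\Delta$ for which the following holds for all $T$ and $K>0$.*

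*Suppose that, under every parameter, the expected number of rounds up to $T$ in which $\pi$ plays an arm of gap at least $\varepsilon\Delta$ is at most $K$. Then*
$$
R^\pi_\theta(T)\ \ge\ (1-8\varepsilon)\,\frac{d-m}{2\Delta}\,\log\frac{T}{8K}.
$$

For fixed $d$ and $\varepsilon\Delta$, the usual index policies satisfy the hypothesis with $K=O(\log T)$.

### 4.2 Algorithm

We now show that the constant can be attained uniformly in $\theta$. The algorithm serves this purpose only, and we make no claim about its running time. It uses the following plan. For positive weights $v_i$, write
$$
S_M(x)=\sum_{i\in M\setminus M^\star}\frac{v_i}{t_i(x)}\in(0,\infty].
$$

**Lemma 1.** *Let $\mathcal F$, $E_0$ and $v$ be as in Theorem 2, and let $M^\star$ be the unique maximizer of $\theta^\top M$ over $\mathcal F$. Compute the $\delta_i$ within $\mathcal F$. There is a plan $x$, supported on at most $d$ arms of $\mathcal F$, with*
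$$
S_M(x)\le\tfrac12\Delta_M(\theta)^2\quad\text{for all }M\in\mathcal F\setminus\{M^\star\},\qquad C_\theta(x)=2\sum_{i\in E_0}\frac{v_i}{\delta_i(\theta)}.
$$

The algorithm keeps a set $\mathcal A$ of active arms. The routine $\mathrm{Measure}(\eta,\rho)$ selects at most $d$ active arms that cover all actions used by $\mathcal A$. It plays each of them $\lceil2m^2\eta^{-2}\log(2d/\rho)\rceil$ times and returns the empirical means. By Hoeffding's inequality, with probability at least $1-\rho$ it estimates every difference between two active arms to within $\eta$. Each step below uses fresh samples.

> **Algorithm 1: GuessTest**
>
> *Initialization:* Set $L=\log T$, $\varepsilon=L^{-1/5}$, $\ell=(1+\varepsilon)(1-2\varepsilon)^{-2}L$, $\mathcal A=\mathcal M$ and $\gamma=m/\varepsilon$.
>
> **While** $|\mathcal A|\ge2$:
>
> 1. *Guess:* Run $\mathrm{Measure}(\varepsilon^2\gamma,L^{-2})$. Let $\hat M$ be the empirically best active arm, and let $\hat\Delta_M$ be the empirical gaps.
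> 2. *Test:* Run this step only if $\hat\Delta_M\ge\varepsilon\gamma$ for all $M\in\mathcal A\setminus\{\hat M\}$. Compute the plan $x$ of Lemma 1 for $\mathcal A$, the empirical means and $v_i=1/4$. Play each $M\neq\hat M$ for $\lceil\ell x_M\rceil$ rounds, and play $\hat M$ for $\lceil\ell m/(2\varepsilon^3\gamma^2)\rceil$ rounds. If the new estimate of $\theta^\top(\hat M-M)$ is at least $(1-2\varepsilon)\hat\Delta_M$ for every active $M$, commit to $\hat M$.
> 3. *Elimination:* Run $\mathrm{Measure}(\gamma/4,1/T)$. Remove the arms whose empirical gap exceeds $\gamma/4$. Halve $\gamma$.
>
> Commit to the remaining arm.

**Theorem 5.** *There is a universal constant $C$ such that, for all $T$ above a threshold depending only on $\mathcal M$ and all $\theta\in\Theta$, GuessTest satisfies*
$$
\Delta_{\min}(\theta)R_\theta(T)\le\frac{d-m}{2}\log T+Cdm^2(\log T)^{4/5}\log(d\log T).
$$

**Corollary 1.** *For every action set,*
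$$
\lim_{T\to\infty}\frac{\mathcal R(\mathcal M,T)}{\log T}=\frac{d-m}2 .
$$

Adding or removing arms therefore leaves the optimal constant unchanged, as long as the same basic actions remain in use.

## 5 Gaussian Combinatorial Bandits under Semi-bandit Feedback

Now let $X_i(n)$ be Gaussian with unknown mean $\theta_i\in\mathbb R$ and known variance $v_i>0$. The constant $c(\theta)$ is defined by (1), with divergence $(\theta_i-\lambda_i)^2/(2v_i)$.

**Theorem 6.** *For every $\mathcal M$, every $M^\star\in\mathcal M$ and every $\Delta>0$,*
$$
\max\{c(\theta):\theta\in\Theta(M^\star),\ \Delta_{\min}(\theta)=\Delta\}=\frac2\Delta\sum_{i\notin M^\star}v_i .
$$
*Moreover, $c(\theta)\le2\sum_{i\in E}v_i/\delta_i(\theta)$ for all $\theta\in\Theta(M^\star)$.*

Regret bounds are often stated in terms of the individual gaps $\delta_i$. The last bound is nearly the best bound of this kind, for every action set and every gap profile that can occur on it.

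**Corollary 2.** *Let all variances equal $\sigma^2$. For every $\theta\in\Theta(M^\star)$ there is $\theta'\in\Theta(M^\star)$ with $\delta_i(\theta')\ge\delta_i(\theta)$ for all $i\in E$ and*
$$
c(\theta')\ge\frac{1}{1+\log(d-m)}\sum_{i\in E}\frac{2\sigma^2}{\delta_i(\theta)}.
$$

Unequal variances also cover contextual problems. Suppose that in each round the learner selects a rule $h$ from a finite class $\mathcal H$ with $|\mathcal H|\ge2$. A context $s$ from a finite set then appears, with known probability $\mu_s>0$. The learner observes $s$ and a Gaussian reward with variance $\sigma^2$ and unknown mean $r(s,h(s))$. Gaps and regret refer to the best rule in $\mathcal H$.

**Corollary 3.** *For every class $\mathcal H$ and every optimal rule, the largest Graves–Lai constant among instances of minimum gap $\Delta$ is*
$$
\frac{2\sigma^2}{\Delta}\sum_s\mu_s\big(|\{h(s):h\in\mathcal H\}|-1\big).
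$$

Finally, a nearly hardest instance can be found without solving a nonconvex problem. Define
$$
\mathcal W=\{w\in\mathbb R^d:\Delta_{\min}(w)\ge1\},\qquad G(x)=\prod_{i\in E}t_i(x)^{1/k}.\tag{3}
$$
Start from $w^0=M^\star$. Let $x^j$ maximize $G(x)$ subject to $C_{w^j}(x)\le1$, which is a concave program. Let $w^{j+1}$ minimize $C_w(x^j)$ over $w\in\mathcal W$, which is a linear program.

**Proposition 1.** *Let all variances equal $\sigma^2$. For every $J\ge1$, one of the vectors $w^1,\dots,w^J$ has $\Delta_{\min}(w^j)=1$ and $c(w^j)\ge2\sigma^2(d-m)\,m^{-2/J}$.*

## 6 Conclusion

With independent rewards and semi-bandit feedback, the worst-case logarithmic regret is determined by the total variance of the basic actions outside the optimal arm. For Bernoulli rewards this gives the constant $(d-m)/2$ on every action set, and settles the worst-case form of the scaling question in [1]. The structure of $\mathcal M$ still affects $c(\theta)$ at individual parameters, and it may affect the lower-order terms. Our proof relies on the information of a plan being determined by its counts. This fails when only the total reward is observed, and we leave that case open.

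# Supplementary Materials and Proofs

## A Bernoulli Combinatorial Bandits: Regret Lower Bounds

### A.1 Proof of Theorem 2

In this proof all plans are supported on $\mathcal F$. Put
$$
\mathcal W_{\mathcal F}=\{w:\Delta_M(w)\ge1\text{ for all }M\in\mathcal F\setminus\{M^\star\}\},\qquad G_v(x)=\prod_{i\in E_0}t_i(x)^{v_i/V}.
$$
The polyhedron $\mathcal W_{\mathcal F}$ contains the vector $M^\star$, because $\Delta_M(M^\star)=|M^\star\setminus M|\ge1$.

Call a distribution $p$ on $\mathcal F\setminus\{M^\star\}$ *flat* if some $w\in\mathcal W_{\mathcal F}$ has $\Delta_M(w)=1$ on the support of $p$. We call such a $w$ a witness for $p$.

**Step 1: every nonzero plan has the counts of a multiple of a flat distribution.** For a plan $x\ne0$, consider the linear program
$$
\nu(x)=\min_{w\in\mathcal W_{\mathcal F}}C_w(x).
$$
It is feasible, and its objective is at least $\sum_Mx_M>0$. By duality there is a plan $x'$ with
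$$
\sum_Mx'_M(M^\star-M)=\sum_Mx_M(M^\star-M),\qquad\sum_Mx'_M=\nu(x).
$$
By complementary slackness, $p'=x'/\nu(x)$ is flat, and any minimizer $w$ is a witness. The coordinates outside $M^\star$ of the first equation give $t_i(x)=\nu(x)t_i(p')$. Hence
$$
G_v(x)=\nu(x)\,G_v(p').\tag{4}
$$

**Step 2: the most informative flat distribution.** The flat distributions form a finite union of closed simplices. So $G_v$ has a maximizer $p$ among them. Let $w$ be a witness for $p$.

Applying (4) to the plan with all entries equal to one shows that $G_v(p)>0$. Thus all $y_i=t_i(p)$ are positive. For every nonzero plan, (4) also gives
$$
C_w(x)\ \ge\ \nu(x)\ \ge\ \frac{G_v(x)}{G_v(p)}.\tag{5}
$$

**Step 3: differentiation.** Fix $M\ne M^\star$ in $\mathcal F$. Apply (5) to the plan obtained from $p$ by adding mass $s>0$ on $M$. Since $C_w(p)=1$,
$$
1+s\Delta_M(w)\ \ge\ \prod_{i\in M\cap E_0}\Big(1+\frac s{y_i}\Big)^{v_i/V}.
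$$
Both sides equal one at $s=0$. Comparing their derivatives there gives the second inequality in (2). The first holds because $w\in\mathcal W_{\mathcal F}$. ∎

### A.2 Proof of Lemma 1, and a converse

Maximize
$$
\sum_{i\in E_0}\frac{2v_i}{\delta_i}\log t_i(x)-C_\theta(x)
$$
over plans supported on $\mathcal F$. All gaps are positive, so a maximizer exists, and its counts are positive on $E_0$. It satisfies
$$
\sum_{i\in M\setminus M^\star}\frac{2v_i}{\delta_i\,t_i(x)}\le\Delta_M,
$$
with equality when $x_M>0$. Since $\delta_i\le\Delta_M$ for $i\in M\setminus M^\star$, this gives $S_M(x)\le\Delta_M^2/2$. Multiplying by $x_M$ and summing over $M$ gives the stated cost.

The counts and the cost depend only on the vector $\sum_Mx_M(M^\star-M)\in\mathbb R^d$. By Carathéodory's theorem for cones, $d$ arms suffice. ∎

**Lemma 2.** *Let $E_0$, $v$, $p$ and $y$ be as in Theorem 2. Suppose that $a>0$ and*
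$$
\Delta_M(\theta)\ge\frac aV\sum_{i\in M\cap E_0}\frac{v_i}{y_i}\qquad\text{for all }M\in\mathcal M\setminus\{M^\star\}.
$$
*Then every plan with positive counts on $E_0$ satisfies $C_\theta(x)\max_{M:\,p_M>0}S_M(x)\ge aV$.*

**Proof.** We have
$$
C_\theta(x)\ge\frac aV\sum_{i\in E_0}\frac{v_it_i(x)}{y_i},\qquad\sum_Mp_MS_M(x)=\sum_{i\in E_0}\frac{v_iy_i}{t_i(x)}.
$$
By the Cauchy–Schwarz inequality, the product of the two sums over $i$ is at least $V^2$. ∎

We also use the following elementary fact. If $\lambda\in B(\theta)$, some arm $M$ has $\sum_{i\in M\setminus M^\star}(\lambda_i-\theta_i)=h>\Delta_M(\theta)$. By Cauchy–Schwarz,
$$
\sum_{i\in M\setminus M^\star}t_i(x)\frac{(\lambda_i-\theta_i)^2}{2v_i}\ \ge\ \frac{h^2}{2S_M(x)}.\tag{6}
$$
For any $M\neq M^\star$ and $h>0$, equality in (6) is attained by raising each $\theta_i$, $i\in M\setminus M^\star$, by $hv_i/(t_i(x)S_M(x))$. If one of these counts is zero, we instead raise that single coordinate by $h$. We call the result the *cheapest shift of $M$ by $h$*. It moves each coordinate by at most $h$.

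### A.3 Proof of Theorem 3

Put $v_i=\theta_i^0(1-\theta_i^0)$ and $V=\sum_{i\in E_0}v_i$. From
$$
\mathrm{kl}(a,b)=\int_a^b\frac{u-a}{u(1-u)}\,du\tag{7}
$$
we get $\mathrm{kl}(a,b)=(1+o(1))(a-b)^2/(2v_i)$ as $a,b\to\theta^0_i$.

**Lower bound.** Take $w$ and $p$ from Theorem 2, and let $\theta=\theta^0+\Delta w+o(\Delta)$. Arms in $\mathcal F\setminus\{M^\star\}$ have gap $(1+o(1))\Delta\cdot\Delta_M(w)$. The gaps of the other arms stay bounded away from zero. For small $\Delta$ it follows that $\theta\in\Theta(M^\star)$, that $\Delta_{\min}(\theta)=(1+o(1))\Delta$, and that Lemma 2 applies with $a=(1-o(1))\Delta$.

Let $x$ be feasible in (1), and let $p_M>0$. For $h$ slightly larger than $\Delta_M(\theta)$, the cheapest shift of $M$ by $h$ lies in $B(\theta)$. Feasibility therefore forces
$$
S_M(x)\le(1+o(1))\Delta^2/2,
$$
uniformly in $x$. In particular the counts are positive on $E_0$. Lemma 2 gives $C_\theta(x)\ge(1-o(1))2V/\Delta$.

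**Upper bound.** Fix $\varepsilon>0$. Choose $\eta>0$ so small that two properties hold within sup-distance $2\eta$ of $\theta^0$:

- every arm outside $\mathcal F$ is worse than $M^\star$;
- in each coordinate $i$, $\mathrm{kl}(a,b)\ge(a-b)^2/(2(1+\varepsilon)v_i)$.

Let $\theta\in\Theta(M^\star)$ satisfy $\|\theta-\theta^0\|_\infty\le\eta$. Take the plan of Lemma 1 for $\mathcal F$, multiply it by $1+\varepsilon$, and add $1/(2\eta^2)$ to the entry of every arm of $\mathcal M\setminus\{M^\star\}$.

This plan is feasible in (1). Indeed, let $\lambda\in B(\theta)$. If $\|\lambda-\theta\|_\infty\ge\eta$, the constraint follows from Pinsker's inequality $\mathrm{kl}(a,b)\ge2(a-b)^2$. Otherwise an arm that beats $M^\star$ under $\lambda$ lies in $\mathcal F$, and the constraint follows from (6). Hence
$$
\Delta_{\min}(\theta)c(\theta)\le2(1+\varepsilon)V+\Delta_{\min}(\theta)\frac{m|\mathcal M|}{2\eta^2}.
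$$
The last term vanishes as $\theta\to\theta^0$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.4 Proof of Theorem 1

Apply Lemma 1 with $\mathcal F=\mathcal M$ and $v_i=1/4$. By Pinsker's inequality and (6), the resulting plan is feasible in (1). So
$$
c(\theta)\le\sum_{i\in E}\frac1{2\delta_i}\le\frac{d-m}{2\Delta_{\min}}.
$$
At $\theta^0=(1/2,\dots,1/2)$ all arms are optimal, so $E_0=E$. Theorem 3 shows that the supremum is at least $(d-m)/2$. ∎

### A.5 Proof of Theorem 4

We first recall a standard inequality. Let $u_M$ be the expected number of plays of $M\ne M^\star$ up to time $T$ under $\theta$. Let $\lambda$ agree with $\theta$ on $M^\star$. The divergence decomposition and the Bretagnolle–Huber inequality [19, Lemma 15.1 and Theorem 14.2] give, for every event $A$ determined by the first $T$ rounds,
$$
\mathbb P_\theta(A)+\mathbb P_\lambda(A^c)\ \ge\ \tfrac12\exp\Big(-\sum_{i\in E}t_i(u)\,\mathrm{kl}(\theta_i,\lambda_i)\Big).\tag{8}
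$$
We use $\mathcal W$ and $G$ from (3), and the weights $v_i=1$.

**Step 1: a penalized problem.** Put $b_0=(2m^2)^{1/\varepsilon}$. Minimize
$$
b^\varepsilon\,\frac{C_w(x)}{G(x)}\qquad\text{over}\quad b\ge b_0,\quad w\in\mathcal W,\quad\|w\|_\infty\le b,\quad G(x)>0 .
$$

For $w\in\mathcal W$, the inequality between geometric and arithmetic means gives
$$
G(x)\le\frac mk\sum_Mx_M\le\frac mk\,C_w(x).\tag{9}
$$
On the other hand, take $w=M^\star$ and the plan $\bar x$ that plays, for each $i\in E$, one arm containing $i$. Then
$$
G(\bar x)\ge1,\qquad C_{M^\star}(\bar x)\le km.\tag{10}
$$
We may therefore restrict to $b\le b_0m^{2/\varepsilon}=(2m^4)^{1/\varepsilon}$. By scale invariance in $x$ and compactness, a minimizer $(b,w,x)$ exists.

Normalize it so that $C_w(x)=1$, and write $z_i=t_i(x)$. Then
$$
G(x)\ge\frac1{km},\qquad\sum_{i\in E}z_i\le m.\tag{11}
$$

**Step 2: optimality conditions.** Optimality in $x$ gives
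$$
\Delta_M(w)\ge\frac1k\sum_{i\in M\cap E}\frac1{z_i}\qquad\text{for all }M\ne M^\star.\tag{12}
$$

The constraints on $(b,w)$ are linear, so the Karush–Kuhn–Tucker conditions apply to the logarithm of the objective. They provide a plan $x'$, supported on arms with $\Delta_M(w)=1$, and a vector $\xi\in\mathbb R^d$, such that
$$
\sum_Mx'_M(M^\star-M)=\sum_Mx_M(M^\star-M)+\xi,\qquad w^\top\xi=b\|\xi\|_1\le\varepsilon.
$$
Here $\xi$ collects the multipliers of the constraints $|w_i|\le b$, and the last inequality comes from the derivative in $b$.

Taking the inner product with $w$ gives $1\le\sum_Mx'_M\le1+\varepsilon$. Put $y_i=t_i(x')$. The coordinates in $E$ give $z_i=y_i+\xi_i$.

**Step 3: $y$ is close to $z$.** Let $Z=\{i\in E:y_i=0\}$. Then $\sum_{i\in Z}z_i\le\|\xi\|_1\le1/b_0$. Multiply the $z_i$ with $i\in Z$ by $b_0$, and compare geometric and arithmetic means:
$$
b_0^{|Z|/k}\,G(x)\le\frac{m+1}k.
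$$
With (11), this gives $b_0^{|Z|/k}\le2m^2$. Hence $|Z|\le\varepsilon k$.

Each $i\in E\setminus Z$ lies in an arm with $\Delta_M(w)=1$, so (12) gives $z_i\ge1/k$. Thus $\sqrt{y_i/z_i}\ge1-k|\xi_i|$ for these $i$, and
$$
\sum_{i\in E\setminus Z}\sqrt{y_i/z_i}\ \ge\ (1-2\varepsilon)k.\tag{13}
$$

**Step 4: change of measure.** Set $\theta=(1/2,\dots,1/2)+\Delta w$. The assumption on $\Delta$ gives $\Delta b\le8^{-1/\varepsilon}\le\varepsilon/8$. So $\theta\in\Theta(M^\star)$, and $\Delta_{\min}(\theta)=\Delta$ because $x'\neq0$.

Write $R=R^\pi_\theta(T)=C_\theta(u)$. By (12),
$$
R\ge\frac\Delta k\sum_{i\in E}\frac{t_i(u)}{z_i},\qquad\text{while}\qquad\sum_{M:\,x'_M>0}x'_MS_M(u)=\sum_{i\in E\setminus Z}\frac{y_i}{t_i(u)}.
$$
By Cauchy–Schwarz and (13), some arm $M$ with $\Delta_M(\theta)=\Delta$ satisfies
$$
\frac1{S_M(u)}\le\frac{(1+\varepsilon)R}{(1-2\varepsilon)^2k\Delta}\le\frac{R}{(1-5\varepsilon)k\Delta}.
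$$
This also holds if a count in $E\setminus Z$ vanishes, since then $S_M(u)=\infty$ for some such arm.

Let $\lambda$ be the cheapest shift of $M$ by $(1+\varepsilon)\Delta$, for the plan $u$. All coordinates of $\theta$ and $\lambda$ are within $\varepsilon/2$ of $1/2$. By (7), the sum in the exponent of (8) is at most
$$
\frac{2(1+\varepsilon)^2\Delta^2}{(1-\varepsilon)S_M(u)}\le\frac{2\Delta R}{(1-8\varepsilon)k}.
$$

Let $A$ be the event that $M^\star$ is played fewer than $T/2$ times. Under $\theta$, every other arm has gap at least $\Delta$. Under $\lambda$, the arm $M^\star$ has gap at least $\varepsilon\Delta$. By Markov's inequality, both probabilities in (8) are at most $2K/T$. Therefore
$$
\frac{2\Delta R}{(1-8\varepsilon)k}\ge\log\frac T{8K}.\qquad∎
$$

## B Bernoulli Combinatorial Bandits: Regret Analysis of GuessTest

### B.1 Proof of Theorem 5

Take $T$ so large that $\varepsilon\le1/4$, $L\ge\log(2d)$ and $|\mathcal M|e^{-\varepsilon^2L}\le L^{-2}$. All implied constants below are universal.

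A *phase* is one pass through the loop. A completed phase lasts at least $m^2/\gamma^2$ rounds, so $O(L)$ phases start before time $T$. Call a phase *safe* if, at its start, $M^\star\in\mathcal A$ and every active arm has gap at most $\gamma$. The first phase is safe.

**The test.** Let $\tau_i$ be the number of observations of action $i$ during a test. For each active $M\ne\hat M$, Lemma 1 and $\hat\Delta_M\ge\varepsilon\gamma$ give
$$
\sum_{i\in M\triangle\hat M}\frac1{\tau_i}\le\frac{2\hat\Delta_M^2+2\varepsilon^3\gamma^2}{\ell}\le\frac{2(1+\varepsilon)\hat\Delta_M^2}{\ell}.
$$
All observations are independent. By Hoeffding's inequality, the new estimate of $\theta^\top(\hat M-M)$ deviates by $s\hat\Delta_M$ or more in a given direction with conditional probability at most $\exp(-s^2\ell/(1+\varepsilon))$. In a safe phase this has two consequences.

(i) If $\hat M\ne M^\star$, the test succeeds with probability at most $1/T$. To see this, take $M=M^\star$ and $s=1-2\varepsilon$.

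(ii) Suppose that the guess is accurate to within $\varepsilon^2\gamma$ and the test is run. Then $\hat M=M^\star$ and $|\hat\Delta_M-\Delta_M|\le\varepsilon\hat\Delta_M$ for all active $M$. Taking $s=\varepsilon$, the test fails with probability at most $L^{-2}$. Apart from rounding, its regret is at most
$$
\ell(1+\varepsilon)\sum_Mx_M\hat\Delta_M\le\ell(1+\varepsilon)^2\frac{k}{2\Delta_{\min}}=(1+O(\varepsilon))\frac{kL}{2\Delta_{\min}}.\tag{14}
$$

**Errors and rounding.** In a safe phase, an accurate elimination step keeps $M^\star$ and leaves only arms of gap at most $\gamma/2$. So the phase commits wrongly or eliminates inaccurately with probability at most $2/T$. All later plays are among its active arms, and they cost at most $\gamma T$ in total. These errors therefore contribute at most $\sum2\gamma\le4m/\varepsilon$ to the regret.

Rounding adds at most $3d+1$ plays per phase, which costs $O(dm/\varepsilon)$ over all safe phases. It remains to bound the rest of the regret in safe phases.

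**Safe phases.** A safe phase has at least two active arms, so $\gamma\ge\Delta_{\min}$. Hence $\sum1/\gamma\le2/\Delta_{\min}$ over safe phases. The guess, the test and the elimination of such a phase cost, respectively,
$$
O\Big(\frac{dm^2\log(dL)}{\varepsilon^4\gamma}\Big),\qquad O\Big(\frac{dL}{\varepsilon^3\gamma}\Big),\qquad O\Big(\frac{dm^2L}{\gamma}\Big).
$$
For the test we used $\sum_Mx_M\le k/(2\varepsilon^2\gamma^2)$.

Let $\mathcal G$ be the event that in every safe phase the guess is accurate and the test, if run, succeeds. By (ii) and the bound on the number of phases, $\mathbb P(\mathcal G^c)=O(1/L)$. Tests and eliminations on $\mathcal G^c$ thus contribute $O(dm^2\varepsilon^{-3}/\Delta_{\min})$.

On $\mathcal G$, at most one test is run in a safe phase, and its regret is bounded by (14). Moreover, a safe phase with $\varepsilon\gamma\le\Delta_{\min}/2$ does run the test, because its empirical gaps are at least $\Delta_{\min}-\varepsilon^2\gamma\ge\varepsilon\gamma$. Eliminations therefore occur only while $\gamma>\Delta_{\min}/(2\varepsilon)$. They cost $O(dm^2\varepsilon L/\Delta_{\min})$ in total.

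Adding all the terms,
$$
\Delta_{\min}R_\theta(T)\le\frac{kL}2+O\Big(dm^2\big(\varepsilon L+\varepsilon^{-4}\log(dL)\big)\Big).
$$
Substituting $\varepsilon=L^{-1/5}$ completes the proof. ∎

### B.2 Proof of Corollary 1

Theorem 5 gives the upper bound. For the lower bound, let $\kappa=\liminf_T\mathcal R(\mathcal M,T)/\log T$. Choose horizons $T_j\to\infty$ and policies $\pi_j$ with
$$
\sup_{\theta\in\Theta}\Delta_{\min}(\theta)R^{\pi_j}_\theta(T_j)\le(\kappa+o(1))\log T_j.
$$

Fix $\theta$ under which all arms have distinct means. Along a subsequence, the expected numbers of plays of the suboptimal arms, divided by $\log T_j$, converge to a plan $x$. This plan satisfies $\Delta_{\min}(\theta)C_\theta(x)\le\kappa$.

Let $\lambda\in B(\theta)\cap\Theta$, and take the event $A$ from Section A.5. The regret is $O(\log T_j)$ under both $\theta$ and $\lambda$, so both probabilities in (8) are $O(T_j^{-1}\log T_j)$. Hence
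$$
\sum_{i\in E}t_i(x)\,\mathrm{kl}(\theta_i,\lambda_i)\ge1.
$$

Such $\lambda$ are dense in $B(\theta)$. Indeed, $B(\theta)$ is open in the affine space of vectors that agree with $\theta$ on $M^\star$. On that space, the difference between the means of two arms is an affine function that does not vanish at $\theta$.

By continuity, $x$ is feasible in (1), and so $\kappa\ge\Delta_{\min}(\theta)c(\theta)$. Finally, apply Theorem 3 at $\theta^0=(1/2,\dots,1/2)$, choosing the $o(\Delta)$ term so that all arms have distinct means. This gives $\kappa\ge(d-m)/2$. ∎

## C Proofs for Gaussian Combinatorial Bandits

By (6) and its equality case,
$$
c(\theta)=\inf\big\{C_\theta(x):\ S_M(x)\le\Delta_M(\theta)^2/2\ \text{ for all }M\ne M^\star\big\}.\tag{15}
$$

### C.1 Proof of Theorem 6

Lemma 1 gives both upper bounds. For the lower bound, take $w$ and $p$ from Theorem 2 with $\mathcal F=\mathcal M$, and set $\theta=\Delta w$. Then $\Delta_{\min}(\theta)=\Delta$. Every feasible plan in (15) has $S_M(x)\le\Delta^2/2$ on the support of $p$. Lemma 2 with $a=\Delta$ gives $C_\theta(x)\ge2V/\Delta$. ∎

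### C.2 Proof of Corollary 2

Order the gaps $\delta_i(\theta)$ as $\delta_{(1)}\le\dots\le\delta_{(k)}$, and let $j$ maximize $j/\delta_{(j)}$. Put $a=\delta_{(j)}$ and $E_0=\{i\in E:\delta_i(\theta)\le a\}$. Then
$$
\sum_{i\in E}\frac1{\delta_i(\theta)}\le(1+\log k)\frac{|E_0|}a.
$$

Let $\mathcal F$ consist of the arms contained in $M^\star\cup E_0$. These arms cover $E_0$, because an arm that attains $\delta_i(\theta)\le a$ belongs to $\mathcal F$. Take $w$ from Theorem 2 for this family, and set $\theta'=aw-b\mathbf 1_{E\setminus E_0}$.

For large $b$, every arm other than $M^\star$ has gap at least $a$ under $\theta'$, and the gaps outside $\mathcal F$ are arbitrarily large. So $\delta_i(\theta')\ge\delta_i(\theta)$ for all $i$, and Lemma 2 applies. As in Section C.1, $c(\theta')\ge2\sigma^2|E_0|/a$. ∎

### C.3 Proof of Corollary 3

Identify a rule $h$ with the set of pairs $(s,h(s))$. These sets all have the same size. For a pair $i=(s,a)$, put $\theta_i=\mu_sr(s,a)$ and $v_i=\mu_s\sigma^2$. The mean reward of a rule is then the sum of its $\theta_i$.

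Suppose that $r$ is replaced by $r'$, with corresponding parameter $\lambda$. Each play of a rule containing $i$ contributes, for that pair, the divergence
$$
\mu_s\frac{(r(s,a)-r'(s,a))^2}{2\sigma^2}=\frac{(\theta_i-\lambda_i)^2}{2v_i}.
$$
The Graves–Lai program is therefore the Gaussian version of (1), and Theorem 6 applies. ∎

### C.4 Proof of Proposition 1

Let $\Gamma_j=\max_{x\neq0}G(x)/C_{w^j}(x)$. By (9) and (10), $\Gamma_J\le m/k$ and $\Gamma_0\ge1/(km)$. So some $j\in\{1,\dots,J\}$ has $\Gamma_{j-1}/\Gamma_j\ge m^{-2/J}$.

Apply Step 1 of Section A.1 to $x^{j-1}$. It gives a flat distribution $p$ with witness $w^j$, so $\Delta_{\min}(w^j)=1$. Moreover,
$$
G(p)=\frac{G(x^{j-1})}{C_{w^j}(x^{j-1})}\ge\Gamma_{j-1}.
$$

Let $x$ be feasible in (15) for $\theta=w^j$. Average its constraints under $p$, and compare arithmetic and geometric means:
$$
\frac12\ \ge\ \sigma^2\sum_{i\in E}\frac{t_i(p)}{t_i(x)}\ \ge\ \sigma^2k\,\frac{G(p)}{G(x)}\ \ge\ \frac{\sigma^2k\,\Gamma_{j-1}}{\Gamma_j\,C_{w^j}(x)}.
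$$
Hence $c(w^j)\ge2\sigma^2k\,m^{-2/J}$. ∎
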